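# Maximizing Information Adoption with Unreliable Seeds: A Dichotomy for Adoption Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information adoption framework of Jin et al. allows every node its own submodular adoption function. It singles out the *triggering* adoption functions because they can be sampled quickly. We ask whether this class also marks a boundary in computational complexity, and show that it does once seeds may decline to spread. Suppose that each chosen seed of an independent cascade accepts independently with probability $\delta$. For every fixed nonzero monotone submodular adoption function $f$ with $f(\emptyset)=0$, we determine the optimal approximation ratio $\rho_\delta(f)$. A randomized polynomial-time algorithm achieves $\rho_\delta(f)-\epsilon$, and achieving $\rho_\delta(f)+\epsilon$ is NP-hard. The ratio is $1-1/e$ when $\delta=1$, and it is strictly larger when $\delta<1$. As $\delta\to0$, it tends to 1 if and only if $f$ is triggering. The algorithm allows triggering functions of any in-degree, given a sampler, and other functions of a bounded number of nodes.

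**Keywords:** Social network; Information adoption; Triggering function; Hardness of approximation

## 1 Introduction

People who forward a message need not act on it, and people who act on it need not forward it. Jin et al. [12] model this in two stages. A message first spreads under the Independent Cascade (IC) model. Each node then adopts with a probability that depends on which nodes of its closed in-neighborhood are active. If these adoption functions are monotone and submodular, greedy seed selection has ratio $1-1/e-\epsilon$.

This guarantee is the same for all adoption functions. The triggering functions, for which a node adopts when a random subset of its neighborhood contains an active node, appear in [12] only as a case with a better running time. It is therefore natural to ask: *are triggering adoption functions inherently easier to maximize than all the others?*

When seeds always spread, every nonzero adoption function can encode maximum coverage, and this hides any difference in approximability. The difference appears when seeds are unreliable.

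**Motivating Example:** *A clinic asks selected residents to share a vaccination notice, and each does so with probability 0.1. In one town, every friend who shares the notice has an independent chance of persuading a reader. In another, the chance of persuasion grows linearly with the number of such friends until it reaches 1.*

The greedy guarantee is about 0.632 in both towns. We will see that the first admits ratio 0.951. In the second, for suitable degrees and slope, ratio 0.854 is NP-hard, whatever the acceptance probability.

Our contributions, for nonzero monotone submodular functions with $f(\emptyset)=0$, are as follows:

- We define a concavity ratio $\rho_\delta(f)$. It exceeds $1-1/e$ whenever $\delta<1$, and it tends to 1 as $\delta\to0$ exactly when $f$ is triggering.
- We prove that ratio $\rho_\delta(f)+\epsilon$ is NP-hard for every fixed $f$ and $\delta$, even if propagation is deterministic and lasts one step.
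- We give a polling algorithm with ratio $\rho_\delta(f)-\epsilon$. It runs in polynomial time for every fixed $f$, and for samplable triggering functions of any in-degree.
- We classify the continuous concave functions of the fraction of active in-neighbors into the two cases.

## 2 Related Work

The relevant work falls into two groups: (1) seed selection and (2) approximation beyond $1-1/e$.

For seed selection, Kempe et al. [13] proved the greedy guarantee, and also studied marketing actions that activate seeds only with some probability. Uncertain seeds appear as well in [10, 16]. Borgs et al. [4] introduced polling by reverse reachable (RR) sets, which [12] adapted to adoption. For influence maximization, Seddighin [15] and Zhang [17] recently obtained ratio $1-1/e-\epsilon$ in nearly linear time for all budgets. Our subject is the ratio itself.

For approximation beyond $1-1/e$, the closest work is by Barman, Fawzi and Fermé [2], which builds on [6, 8]; see also [11]. They give tight ratios when each element earns a sublinear concave function of the *number* of chosen sets covering it. Their ratio $(1-e^{-\delta})/\delta$ for the reward $1-(1-\delta)^j$ yields our triggering case once RR sets are sampled. The case $\delta=1$ is essentially Feige's theorem [8]. Neither result covers non-triggering functions with $\delta<1$, where it matters *which* in-neighbors each seed reaches. We follow the plan of [2], namely a linear program with pipage rounding and a reduction from Label Cover, with seeds of many interacting types.

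Dughmi, Roughgarden and Yan [7] showed that sums of matroid rank functions, which include coverage functions, become concave under Poisson sampling. Our Theorem 3.1 shows that only coverage functions keep this property under propagation. Its algebra is akin to the description of negative definite functions on idempotent semigroups [3].

## 3 A Framework with Unreliable Seeds

We first define the task and review the triggering functions. We then study the concavity ratio and prove that it limits efficient algorithms.

### 3.1 Framework & Maximization Task

Let $G=(V,E)$ be a directed graph with $n$ nodes and edge probabilities $p(e)$. Put $U_v=\{v\}\cup N^{in}(v)$. Each edge is live independently with probability $p(e)$, and a node is active if it is reachable from a seed along live edges. With $A_v$ the set of active nodes in $U_v$, the adoption spread of a seed set $S$ is
$$F(S)=\sum_{v\in V}\mathbb E f_v(A_v).$$
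For $\delta\in(0,1]$, let $F_\delta(S)$ be the expected adoption spread when each node of $S$ accepts to be a seed independently with probability $\delta$.

**Problem 1.** *Given $G$, the functions $f_v$ and a budget $1\le k\le n$, find a set $S$ of $k$ nodes maximizing $F_\delta(S)$.*

We write $OPT$ for the maximum. The problem of [12] is the case $\delta=1$.

A **rule** is a monotone submodular function $f:2^W\to[0,1]$ on a finite set $W$, with $f(\emptyset)=0<f(W)$. Node $v$ **follows** $f$ if $f_v(A)=f(A\cap W_v)$ for some $W_v\subseteq U_v$ identified with $W$. In algorithmic statements, $\delta$ and all input numbers are rational.

### 3.2 Special Cases of the Framework

A rule is **triggering** if $f(A)=\Pr[T\cap A\ne\emptyset]$ for some random, possibly empty, set $T\subseteq W$. By Möbius inversion, every rule has unique real coefficients $c_T$ with
$$f(A)=\sum_{\emptyset\ne T\subseteq W}c_T\,\mathbf 1[T\cap A\neq\emptyset],\quad\text{that is,}\quad f(W)-f(W\setminus X)=\sum_{\emptyset\ne T\subseteq X}c_T. \tag{3.1}$$
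The coefficients sum to $f(W)\le1$. Hence $f$ is triggering exactly when all $c_T\ge0$. For example, $\min(|A|,2)/2$ on three nodes is not triggering, since $c_W=-1/2$.

Jin et al. note that the functions for influence and for information coverage are triggering. Their third function is
$$f_v(A_v)=\theta\,\mathbf 1[v\in A_v]+1-\theta^{\alpha_v/\tau_v},\qquad 0<\theta<1, \tag{3.2}$$
where $\alpha_v$ of the $\tau_v\geq 1$ in-neighbors are active. This function is triggering too. Put each in-neighbor into $T$ independently with probability $1-\theta^{1/\tau_v}$. The result is empty with probability $\theta$, and in that case replace it by $\{v\}$.

### 3.3 The Concavity Ratio

Fix a live-edge graph and a node that follows $f$. A seed matters to this node only through the set $B\subseteq W$ that it reaches. We represent the seed by a **token of type $B$**. The union of a collection of tokens means the union of their types.

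Two averages of $f$ will be used, both with arguments indexed by types.

- For a nonnegative integer vector $z$, take $z_B$ tokens of each type $B$ and keep each independently with probability $\delta$. Let $\Psi_f(z)$ be the expected value of $f$ on the union of the kept tokens.
- For a nonnegative real vector $\nu$, take independent Poisson numbers of tokens with means $\nu_B$. Let $\Phi_f(\nu)$ be the expected value of $f$ on their union.

We drop the subscript $f$ when it is clear, and write $|z|=\sum_Bz_B$. Define
$$\rho_\delta(f)=\inf_N\frac{\Phi(\delta\,\mathbb EN)}{\mathbb E\Psi(N)},\qquad \rho_0(f)=\inf_\nu\frac{\Phi(\mathbb E\nu)}{\mathbb E\Phi(\nu)}. \tag{3.3}$$
Here $N$ and $\nu$ range over finitely supported nonnegative random vectors, integer and real respectively, that give a positive denominator.

The function $\Phi$ is continuous and nondecreasing. Let tokens of type $B$ arrive at rate $\nu_B$, and let $A_t$ be their union at time $t$. Then
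$$\frac{d}{dt}\Phi(t\nu)=\sum_B\nu_B\,\mathbb E\,[f(A_t\cup B)-f(A_t)]. \tag{3.4}$$
By submodularity this is nonincreasing in $t$. Thus *$\Phi$ is concave along every ray from the origin*.

Jin et al. showed that $F$ is submodular on all networks exactly when the adoption functions are. Triggering functions have a parallel characterization. For $y\in\mathbb R_+^V$, let $S_y$ contain each node $u$ independently with probability $1-e^{-y_u}$.

**Theorem 3.1.** *For a rule $f$, the following are equivalent:*

1. *$f$ is triggering.*
2. *The map $y\mapsto\mathbb EF(S_y)$ is concave on every network whose nodes follow $f$ or never adopt.*
3. *$\rho_0(f)=1$.*

*Moreover, if $c_T<0$, then $\rho_0(f)\le1-|c_T|\,4^{-|T|}/6$.*

*Proof.* Write $\nu[T]=\sum_{B:B\cap T\ne\emptyset}\nu_B$. By (3.1),
$$\Phi(\nu)=\sum_Tc_T\,(1-e^{-\nu[T]}). \tag{3.5}$$
If $f$ is triggering, then $\Phi$ is concave, which gives statement 3. It also gives statement 2, because for a fixed live-edge graph each adopter contributes $\Phi$ evaluated at a linear function of $y$.

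Now suppose $c_T<0$, and put $s=2^{-|T|}$. Let $\nu^+$ put mass $2s$ on each type $(W\setminus T)\cup X$ with $X\subseteq T$ and $|X|$ even. Define $\nu^-$ in the same way with $|X|$ odd. Both have total mass 1. For nonempty $T'\subseteq W$ there are three cases.

- If $T'\not\subseteq T$, then $\nu^+[T']=\nu^-[T']=1$.
- If $T'\subsetneq T$, the types that miss $T'$ correspond to subsets of the nonempty set $T\setminus T'$. Half of these are even, so $\nu^+[T']=\nu^-[T']$.
- If $T'=T$, then $\nu^+[T]=1-2s$ and $\nu^-[T]=1$.

Only the term of $T$ in (3.5) therefore varies between $\nu^+$ and $\nu^-$, and
$$\frac{\Phi(\nu^+)+\Phi(\nu^-)}2-\Phi\Big(\frac{\nu^++\nu^-}2\Big)=\frac{|c_T|}{2e}(e^s-1)^2\ge\frac{|c_T|s^2}6 .$$
Since $\Phi\le1$, this proves the bound on $\rho_0(f)$, so statement 3 fails.

Finally, take a single adopter with in-neighbors $W$. For each type $B$, add a source with edges of probability 1 to $B$. For $y$ supported on the sources, $\mathbb EF(S_y)=\Phi(y)$. So statement 2 fails as well. ∎

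Put $\kappa(x)=(1-e^{-x})/x$. This function is strictly decreasing, and $\kappa(x)\ge1-x/2$.

**Theorem 3.2.** *For every rule $f$ and every $\delta\in(0,1]$,*
$$\kappa(\delta)\,\rho_0(f)\le\rho_\delta(f)\le\min\{\kappa(\delta),\rho_0(f)\}.$$
*In particular, $\rho_\delta(f)\to\rho_0(f)$ as $\delta\to0$, and $\rho_\delta(f)=\kappa(\delta)$ if $f$ is triggering.*

*Proof.* Taking $N$ to be one token of type $W$ gives $\rho_\delta\le\kappa(\delta)$.

Given a random $\nu$, let the $N_B$ be conditionally independent Poisson variables with means $\nu_B/\delta$. Then $\delta\mathbb EN=\mathbb E\nu$, and Poisson thinning gives $\mathbb E\Psi(N)=\mathbb E\Phi(\nu)$. Truncating $N$ at a level that tends to infinity shows $\rho_\delta\le\rho_0$.

For the lower bound, fix an integer vector $z$. Keeping each of its tokens with probability $1-e^{-\delta}$ gives expected value $\Phi(\delta z)$. We may do this in two steps, with probabilities $\delta$ and then $\kappa(\delta)$. The second step retains at least a $\kappa(\delta)$ fraction of the value in expectation. Indeed, in a fixed order of the tokens, deleting earlier tokens can only increase the marginal value of a survivor. Hence $\Phi(\delta z)\ge\kappa(\delta)\Psi(z)$, and
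$$\Phi(\delta\mathbb EN)\ge\rho_0\,\mathbb E\Phi(\delta N)\ge\rho_0\,\kappa(\delta)\,\mathbb E\Psi(N).\qquad∎$$

The next proof sharpens the Poisson clock argument of [5].

**Theorem 3.3.** *For every rule $f$, we have $\rho_1(f)=1-1/e$, and $\rho_\delta(f)>1-1/e$ for $0<\delta<1$.*

*Proof.* Fix $N$, and put $\psi=\mathbb E\Psi(N)\le1$ and $g(t)=\Phi(t\delta\mathbb EN)$. Tokens with $f(B)=0$ never change the value of $f$, so we assume that $N$ has none.

Let $A^*$ be the union of the kept tokens of $N$, drawn independently of $A_t$. The expected number of kept tokens of type $B$ is $\delta\mathbb EN_B$. By (3.4), submodularity and monotonicity,
$$g'(t)\ge\mathbb Ef(A_t\cup A^*)-g(t)\ge\psi+\Pr[A^*=\emptyset]\,g(t)-g(t). \tag{3.6}$$
In particular, $e^t(\psi-g(t))$ is nonincreasing, so $g(1)\ge(1-1/e)\psi$. Together with Theorem 3.2, this settles $\delta=1$.

Let $\delta<1$. Let $a$ be the least positive value of $f$, and put $\sigma=\delta\,\mathbb E|N|$.

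Suppose first that $\sigma\ge4/a$. By time $t_0=1/\sigma\le a/4$, a token has arrived with probability $1-1/e$. So $g(t_0)\ge a\psi/2$, and
$$\psi-g(1)\le e^{t_0-1}(1-a/2)\,\psi\le e^{-1-a/4}\,\psi .$$

Suppose instead that $\sigma<4/a$. By Jensen's inequality,
$$\Pr[A^*=\emptyset]=\mathbb E(1-\delta)^{|N|}\ge\eta,\qquad\text{where }\eta=(1-\delta)^{4/(a\delta)}\in(0,1).$$
Then (3.6) gives $g'\ge\psi-(1-\eta)g$, and so $g(1)\ge\kappa(1-\eta)\psi$.

Both $1-e^{-1-a/4}$ and $\kappa(1-\eta)$ exceed $1-1/e$, and neither depends on $N$. ∎

### 3.4 Computational Complexity

A Label Cover instance is a biregular bipartite graph with sides $L$ and $R$, together with a map $\pi_{uw}:\Sigma_L\to\Sigma_R$ for each edge $uw$. A labeling $\ell$ satisfies $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. We use the following result of parallel repetition [14] applied to 3SAT-5 [8].

*For all $s>0$ and $h_0$, there are fixed alphabets and a fixed right degree $h\ge h_0$ for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or every labeling satisfies at most an $s$ fraction of the edges.*

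**Theorem 3.4.** *Fix a rule $f$, $\delta\in(0,1]$ and $\epsilon>0$. It is NP-hard to approximate Problem 1 within $\rho_\delta(f)+\epsilon$. This holds on acyclic networks with $p(e)\in\{0,1\}$ and one step of propagation, in which designated nodes apply $f$ to their in-neighbors, whatever $[0,1]$-valued adoption functions the other nodes have.*

*Proof.* Choose $N$ with rational probabilities and no tokens of empty type such that
$$\Phi(\delta\mathbb EN)\le(\rho_\delta(f)+\epsilon/2)\,\psi,\qquad\text{where }\psi=\mathbb E\Psi(N)>0.$$
Let $C\ge2$ be an upper bound on $|N|$, and put $\xi=\epsilon\psi/8$. Take a Label Cover instance with $h\ge C$ and $2Cs^{1/4}\le\xi$.

*Construction.* A **deal** is a random map $D:\{1,\dots,h\}\to2^W$. To draw it, draw $N$ and place its tokens in distinct uniformly random slots. Then $D(j)$ is the type in slot $j$, or $\emptyset$ if that slot has no token. For $B\ne\emptyset$ and $j\ne j'$,
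$$\Pr[D(j)=B]=\frac{\mathbb EN_B}h,\qquad\Pr[D(j)\ne\emptyset,\ D(j')\ne\emptyset]\le\frac{C^2}{h^2}. \tag{3.7}$$
Take independent deals $(D_b)_{b\in\Sigma_R}$. Their joint law is the uniform distribution on some list $\mathcal D$ of constant length, with repetitions allowed. The network is built as follows.

- There is a source $(u,a)$ for each $u\in L$ and $a\in\Sigma_L$.
- There is a cell for each $w\in R$ and each entry of $\mathcal D$. It consists of a private copy of $W$ and $Q$ designated nodes. The in-neighbors of these $Q$ nodes are that copy, joined by edges of probability 0.
- If $u$ is the $j$th neighbor of $w$, then in every cell of $w$ the source $(u,a)$ has edges of probability 1 to the set $D_{\pi_{uw}(a)}(j)$.

Set $k=|L|$, and let $Z=Q|R||\mathcal D|$ be the number of designated nodes. Repeat the list $\mathcal D$ until $kQ\le\xi Z$. Then choose $Q$ so that there are at most $\xi Z$ other nodes. The network has polynomial size.

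*Completeness.* Suppose that $\ell$ satisfies every edge, and choose the sources $(u,\ell(u))$. In a cell of $w$, they carry exactly the tokens of the deal $D_{\ell(w)}$. Averaging over $\mathcal D$ gives $OPT\ge\psi Z$.

*Soundness.* Suppose that no labeling satisfies more than an $s$ fraction of the edges, and let $|S|\le k$. The non-designated nodes contribute at most $\xi Z$. A chosen node that is not a source affects only its own cell, so deleting all such nodes from $S$ loses at most $kQ\le\xi Z$ among the designated nodes. At a total cost of $2\xi Z$, we may thus count only designated nodes and assume that $S$ consists of sources.

Put $S_u=\{a:(u,a)\in S\}$. Fix $w\in R$ with neighbors $u_1,\dots,u_h$. For $b\in\Sigma_R$, define
$$P_b=\{(j,a):a\in S_{u_j},\ \pi_{u_jw}(a)=b\}.$$
Let $J_b$ be the set of slots $j$ that occur in $P_b$. Put
$$\lambda_b=|P_b|/h,\qquad\mu_b=|J_b|/h\le\lambda_b,\qquad\Lambda_w=\sum_b\lambda_b,\qquad\mu^*_w=\max_b\mu_b.$$
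We claim that, for uniformly random $w$,
$$\mathbb E_w\Lambda_w\le1,\qquad\mathbb E_w\mu^*_w\le2\sqrt s. \tag{3.8}$$

The first bound follows from biregularity and $|S|\le|L|$. For the second, label each $w$ by a maximizer $b_w$ of $\mu_b$. Label each $u$ by a uniformly random element of $S_u$, or arbitrarily if $S_u$ is empty. The fraction of edges with $b_w\in\pi_{uw}(S_u)$ is $\mathbb E_w\mu_w^*$. By Markov's inequality, at most a $\sqrt s$ fraction of the edges have $|S_u|>1/\sqrt s$. So the expected fraction of satisfied edges is at least $(\mathbb E_w\mu^*_w-\sqrt s)\sqrt s$. It is also at most $s$, which proves (3.8).

Now consider a uniformly random cell of $w$, together with the acceptance coins. Let $X_b\subseteq W$ be the set activated by the accepting sources of $P_b$. The active part of $W$ is $\bigcup_bX_b$. The sets $X_b$ are independent, since they depend on different deals and different sources.

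Call $b$ *crowded* if $D_b$ has tokens in at least two slots of $J_b$. By (3.7), this has probability at most $C^2\mu_b^2$. Let $X'_b=\emptyset$ if $b$ is crowded, and $X'_b=X_b$ otherwise. Then $X_b'$ is either empty or the type of a single token. For $B\ne\emptyset$, union bounds give
$$q_{b,B}:=\Pr[X_b'=B]\le\lambda_b\,\delta\,\mathbb EN_B,\qquad q_b:=\sum_{B\neq\emptyset}q_{b,B}\le C\mu_b.$$

A Bernoulli and a Poisson variable of the same mean $q_b$ can be coupled to differ with probability at most $q_b^2$. Hence, except with probability $C^2\mu_b^2$, the set $X_b'$ equals the union of independent Poisson tokens with means $q_{b,B}$. Apply this coupling independently for each $b$. The total mean vector is coordinatewise at most $\Lambda_w\delta\mathbb EN$. The probability that some label is crowded or some coupling fails is at most
$$\min\Big\{1,\ 2C^2\sum_b\mu_b^2\Big\}\le\min\{1,\ 2C^2\Lambda_w\mu_w^*\}\le C\sqrt{2\Lambda_w\mu^*_w}.$$
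Since $f\le1$, the average adoption probability in the cells of $w$ is at most
$$\Phi(\Lambda_w\,\delta\,\mathbb EN)+C\sqrt{2\Lambda_w\mu_w^*}.$$

Average this over $w$ and use (3.8). The first term contributes at most $\Phi(\delta\mathbb EN)$, because $\Phi$ is nondecreasing and concave along rays. By Cauchy–Schwarz, the second contributes at most $2Cs^{1/4}\le\xi$. Therefore
$$OPT\le(\Phi(\delta\mathbb EN)+3\xi)\,Z<(\rho_\delta(f)+\epsilon)\,\psi Z.$$
An algorithm with ratio $\rho_\delta(f)+\epsilon$ would thus distinguish the two cases. ∎

The proof also covers a rule in which one element of $W$ stands for the adopter itself. Delete that element from each cell, and direct its incoming edges to each of the cell's designated nodes.

## 4 A Polling Based Algorithm with the Optimal Ratio

In this section nodes may use different rules. We fix a constant $d$ and assume that each node is of one of two kinds.

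- It follows a rule on at most $d$ nodes, given as a table.
- It has a triggering function of any in-degree, given by a polynomial-time sampler for its triggering set $T_v$. This includes nodes that never adopt.

We are also given a number $\omega$ with $0<\omega\le\max_vf_v(U_v)$. For the three functions of [12] we can take $\omega=1$.

### 4.1 An Unbiased Estimation of $F_\delta(S)$

**Algorithm 1 (typed polling).** For $j=1,\dots,M$:

1. Draw a uniformly random node $v$ and a live-edge graph.
2. If $v$ has a table, let $f_j$ be its rule. For each $u\in V$, let $B_j(u)$ be the set of nodes of $W_v$ that $u$ reaches.
3. Otherwise draw $T_v$, and let $f_j$ be the one-element rule with $f_j(\{*\})=1$. Put $B_j(u)=\{*\}$ if $u$ reaches $T_v$, and $B_j(u)=\emptyset$ if not.

For $x\in[0,1]^V$, define $z_j(x)_B=\sum_{u:B_j(u)=B}x_u$. Our estimator is
$$\widehat F(S)=\frac nM\sum_{j=1}^M\Psi_{f_j}(z_j(\mathbf 1_S)).$$

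**Theorem 4.1.** *Let $M=\lceil2n^5/(\epsilon\delta\omega)^2\rceil$. With probability at least $1-1/n$, every $S\subseteq V$ satisfies $|\widehat F(S)-F_\delta(S)|\le\epsilon\,OPT$.*

*Proof.* The $j$th summand is the probability that $v$ adopts, conditioned on the outcome of poll $j$. So the summands are independent, lie in $[0,1]$, and have mean $F_\delta(S)/n$.

By submodularity, some $v$ and $u$ satisfy $f_v(\{u\})\ge\omega/n$. Hence $OPT\ge\delta\omega/n$. By Hoeffding's inequality, the error for a fixed $S$ exceeds $\epsilon\delta\omega/n$ with probability at most $2e^{-4n}$. A union bound over the $2^n$ sets completes the proof. ∎

### 4.2 Seed Set Selection

**Algorithm 2 (seed selection).**

1. Choose $x\in[0,1]^V$ with $\sum_ux_u=k$, and for each poll the law of a random vector $N_j$ with entries in $\{0,\dots,k\}$, so as to
$$\text{maximize }\ \frac nM\sum_j\mathbb E\Psi_{f_j}(N_j)\quad\text{subject to }\ \mathbb EN_j=z_j(x)\ \text{ for all }j. \tag{4.1}$$
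2. Round $x$ to a set $S$ by pipage rounding for $\widehat F$.

The multilinear extension of a set function at $x$ is its expected value on a set that contains each $u$ independently with probability $x_u$. Suppose that the function is submodular and that this extension can be computed in polynomial time. Pipage rounding [1, 5] then finds, in polynomial time, a set of size $k$ whose value is at least that of the extension at $x$.

**Theorem 4.2.** *Under the assumptions of this section, let $\rho$ be the minimum of $\rho_\delta(f)$ over the rules used in the network. With probability at least $1-1/n$, Algorithms 1 and 2 return a set $S$ of $k$ nodes with $F_\delta(S)\ge(\rho-2\epsilon)OPT$. For fixed $d$, the running time is polynomial in the input size and $1/(\epsilon\delta\omega)$.*

*Proof.* Problem (4.1) is a linear program in $x$ and at most $M(k+1)^{2^d}$ probabilities. For an optimal set $S^*$, the choice $x=\mathbf 1_{S^*}$ and $N_j=z_j(x)$ is feasible. So the optimum of (4.1) is at least $\widehat F(S^*)$.

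For fixed acceptance coins, poll $j$ contributes $f_j$ evaluated on the union of $B_j(u)$ over the accepting $u\in S$. This is submodular in $S$, and hence so is $\widehat F$.

In the multilinear extension of $\widehat F$ at $x$, the types of poll $j$ are present independently. Type $B$ is present with probability
$$1-\prod_{u:B_j(u)=B}(1-\delta x_u)\ \ge\ 1-e^{-\delta z_j(x)_B}.$$
So the extension can be computed exactly from at most $2^{2^d}$ terms per poll.

By Theorem 3.2, the one-element rule has ratio $\kappa(\delta)\ge\rho$. Thus $\rho_\delta(f_j)\ge\rho$ for every $j$. Pipage rounding, monotonicity and (3.3) now give
$$\widehat F(S)\ge\frac nM\sum_j\Phi_{f_j}(\delta z_j(x))\ge\rho\,\frac nM\sum_j\mathbb E\Psi_{f_j}(N_j)\ge\rho\,\widehat F(S^*).$$
Applying Theorem 4.1 to $S$ and $S^*$ finishes the proof. ∎

Call $\rho$ the **approximation threshold** of a problem if, for every fixed $\epsilon>0$, ratio $\rho-\epsilon$ is achievable in randomized polynomial time and ratio $\rho+\epsilon$ is NP-hard. We can now answer the question of the introduction.

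**Theorem 4.3 (Dichotomy).** *Fix a rule $f$ and $\delta\in(0,1]$. On networks whose nodes follow $f$ or never adopt, the approximation threshold of Problem 1 is $\rho_\delta(f)$. It equals $1-1/e$ if $\delta=1$ and is strictly larger otherwise. Moreover:*

1. *If $f$ is triggering, the threshold is $(1-e^{-\delta})/\delta$, which tends to 1 as $\delta\to0$.*
2. *If $f$ is not triggering, the threshold is at most $\rho_0(f)<1$ for every $\delta$, and it tends to $\rho_0(f)$ as $\delta\to0$.*

*Proof.* Theorems 3.4 and 4.2 identify the threshold. Theorems 3.1–3.3 give the remaining statements. ∎

## 5 Comparison of Adoption Functions

Jin et al. compare adoption functions by experiment. Here we compare them through their thresholds.

### 5.1 Functions of the Active Fraction

Let $\varphi:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $\varphi(0)=0<\varphi(1)$. Suppose that *every* node with $\tau_v\ge1$ adopts with probability $\varphi(\alpha_v/\tau_v)$, and that the remaining nodes never adopt. In-degrees are unrestricted.

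**Theorem 5.1.** *Suppose that*
$$\varphi(x)=\sum_{j\ge1}a_j\big(1-(1-x)^j\big)\quad\text{with all }a_j\ge0. \tag{5.1}$$
*Then all the adoption functions are triggering, and given samplers for them, the threshold is $\kappa(\delta)$. If $\varphi$ is not of this form, there is $\gamma>0$ such that ratio $1-\gamma$ is NP-hard for every fixed $\delta\in(0,1]$.*

*Proof.* Suppose (5.1) holds. With probability $a_j$, let $T_v$ consist of $j$ in-neighbors drawn uniformly with replacement. With the remaining probability, let it be empty. This is a triggering set for $v$, so Theorems 3.2, 3.4 and 4.2 give the threshold.

For the second statement, suppose that the rule $\varphi(|A|/\tau)$ on $\tau$ nodes is not triggering for some $\tau$. Then Theorems 3.1, 3.2 and 3.4 give the hardness. It remains to derive (5.1) when these rules are triggering for all $\tau$. The argument is the classical one for absolutely monotone functions [9, Ch. VII].

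Put $u(x)=\varphi(1)-\varphi(1-x)$ and $a_j^{(\tau)}=\sum_{|T|=j}c_T\in[0,1]$. By symmetry and (3.1),
$$u(i/\tau)=\sum_{j=1}^{\tau}a_j^{(\tau)}\binom ij\Big/\binom\tau j .$$
Pass to a subsequence of $\tau$ along which every $a_j^{(\tau)}$ has a limit $a_j$. For $x<1$ and $i=\lfloor x\tau\rfloor$, the ratio of binomial coefficients is at most $x^j$ and tends to $x^j$. Dominated convergence gives $u(x)=\sum_ja_jx^j$. Continuity and monotone convergence extend this to $x=1$, and (5.1) follows. ∎

Condition (5.1) says that $u$ is a power series with nonnegative coefficients. Thus $\sqrt x$ and $\log_2(1+x)$ fall on the easy side, while $\sin(\pi x/2)$ and $\min(1,2x)$ fall on the hard side.

### 5.2 The Size of the Gap

The bound in Theorem 3.1 is small, but the actual gap can be large.

**Theorem 5.2.** *Let $\epsilon>0$.*

1. *Some rule of the form $f(A)=\min(1,|A|/t)$ has $\rho_\delta(f)\le(2+\sqrt2)/4+\epsilon$ for all $\delta$.*
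2. *Some rule has $\rho_\delta(f)\le1-1/e+\epsilon$ for all $\delta$.*

*Proof.* By Theorem 3.2 it suffices to bound $\rho_0$. For $s>0$ and an integer $t\geq 1$, a *block* is a set of $\lceil t/(1-e^{-s})\rceil$ elements. Give each singleton type of a block mean $\beta s$, where $\beta\in[0,1]$. As $t\to\infty$, the number of covered elements divided by $t$ converges in probability to $(1-e^{-\beta s})/(1-e^{-s})$. This tends to $\beta$ as $s\to0$. All limits below are taken in this order.

For part 1, let $W$ be one block and fix $x\in(0,1)$. Let $\nu^1$ give mean $s$ to each singleton, and let $\nu^2$ give mean $-2\ln x$ to the type $W$. Then
$$\Phi(\nu^1)\to1,\qquad\Phi(\nu^2)=1-x^2,\qquad\Phi\big(\tfrac12(\nu^1+\nu^2)\big)\to1-x/2.$$
The ratio in (3.3) tends to $(2-x)/(2-x^2)$. At $x=2-\sqrt2$ this equals $(2+\sqrt2)/4<0.854$.

For part 2, take disjoint blocks $W_1,\dots,W_r$ and
$$f(A)=1-\prod_{i=1}^r\big(1-\min(1,|A\cap W_i|/t)\big).$$
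Each marginal value is a product of nonnegative factors that are nonincreasing in $A$, so $f$ is a rule. Let $\nu^i$ give mean $s$ to each singleton of $W_i$. Then $\Phi(\nu^i)\to1$, while $\Phi(\frac1r\sum_i\nu^i)\to1-(1-1/r)^r$. Taking $r$ large completes the proof. ∎

Part 1, together with $\kappa(0.1)>0.951$, gives the numbers in the motivating example. The rule in part 1 is a scaled matroid rank function, so $\Phi$ is concave when restricted to singleton types [7]. The loss of concavity is therefore due to propagation, which lets one seed activate several in-neighbors at once. Part 2 shows that the improvement in Theorem 3.3 cannot be uniform over all rules.

## 6 Conclusion

We determined the approximation threshold of adoption maximization in the IC model for every fixed rule and every acceptance probability. With reliable seeds, all rules have the same threshold. With unreliable seeds the thresholds separate, and the triggering functions are exactly those whose threshold tends to 1. For non-triggering rules on $d$ nodes, our algorithm has a running time whose exponent grows like $2^d$. Whether the same ratio can be reached in time polynomial in $n$ and $2^d$ remains open.
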